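# Sparse control of kinetic cooperative systems under a Lipschitz constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kinetic cooperative system describes a crowd in which every agent pulls the velocities of the others towards its own. Bonnet and Rossi proved that such a crowd can be approximately aligned by a bounded force acting at each time on a fraction at most $c$ of the population. The Lipschitz constant of their force blows up as the precision improves.

We ask whether this constant can be fixed in advance at a value $K$. For $L$-Lipschitz interactions in dimension $d$ and compactly supported, absolutely continuous crowds, we obtain exponential alignment as soon as $cK>\Lambda$. Here $\Lambda\le dL$ bounds the rate at which the interaction contracts volumes. The control does not depend on positions.

In dimension one we prove converse results. For controls that ignore positions, a model interaction shows that the constant $\Lambda$ is sharp as $c\to0$. For general controls, alignment can be impossible when $K$ is small. When $c<1/6$ and $cK$ is small, the alignment time can be stretched exponential in the initial velocity range, for crowds that are aligned in linear time when $cK>L$.

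## 1. Introduction

Crowds of interacting agents often organize themselves. When they do not, one may try to enforce a pattern by acting on a few agents at a time. This approach, called **sparse control**, was developed for finite alignment models by Caponigro et al. (2015) and for the kinetic Cucker–Smale equation by Piccoli et al. (2015). Bonnet and Rossi (2017) extended it to all kinetic cooperative systems. This article studies how regular a sparse control can be.

We call $\psi:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ an *$L$-cooperative kernel* if it is $L$-Lipschitz and $\psi(x,v)=\xi(x,v)v$ with $\xi\ge0$. No symmetry is assumed. The crowd is a probability measure $\mu(t)$ on positions and velocities, and it solves

$$\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big((\Psi[\mu]+u)\mu\big)=0,\qquad \Psi[\mu](x,v)=\int\psi(y-x,w-v)\,d\mu(y,w).\tag{1}$$

The initial datum $\mu^0$ belongs to the set $P_c^{ac}(\mathbb R^{2d})$ of compactly supported, absolutely continuous probability measures. The control $u(t,x,v)$ is a Borel field, with control set $\omega(t)=\{u(t,\cdot,\cdot)\ne0\}$. Given $c\in(0,1)$ and $K>0$, we impose three constraints at all times.

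⋄ **Population sparsity constraint:** $\mu(t)(\omega(t))\le c$.

⋄ **Boundedness constraint:** $\|u(t,\cdot,\cdot)\|_\infty\le1$.

⋄ **Lipschitz constraint:** $u(t,\cdot,\cdot)$ is $K$-Lipschitz.

**Definition 1.** A control satisfying these constraints is *$(c,K)$-admissible*. It is a *velocity control* if it does not depend on $x$.

**Definition 2.** A solution is *$\epsilon$-aligned around $v^*$ from time $T$* if $\operatorname{supp}\mu(t)\subset\mathbb R^d\times\bar B(v^*,\epsilon)$ for all $t\ge T$.

Under the first two constraints, Bonnet and Rossi obtain $\epsilon$-alignment for every $\epsilon>0$. In dimension one their time is $O(V_0/c)$, where $V_0$ is the initial velocity range. Their control rises from zero to full strength across a band narrower than the current velocity range, so it satisfies no fixed Lipschitz constraint. Such a constraint matters because the standard estimate of the error between (1) and a finite crowd is exponential in the Lipschitz constant of the control.

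Sparsity and regularity are in conflict. If a cluster has mass greater than $c$ and diameter $r$, the control vanishes somewhere on it, so $|u|\le Kr$ on the whole cluster. A cluster that contracts exponentially can therefore receive only a finite total impulse, and cooperative forces tend to create such clusters.

Related questions have been studied under other constraints. Caponigro et al. (2017) restrict the volume of the control set and let the Lipschitz constant grow with time. They also observe that steepest descent under the population constraint can create a Dirac mass. Piccoli et al. (2019) use an entropy-type functional to prevent clustering, under amplitude and volume constraints. Bonnet and Rossi (2021) obtain Lipschitz optimal controls from the convexity of a cost, without sparsity. To our knowledge, alignment under all three constraints above has not been considered.

The relevant quantity is the *contraction rate* of the kernel,

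$$\Lambda=\tfrac12\operatorname*{ess\,sup}_{z\in\mathbb R^{2d}}\big[(\nabla_v\cdot\psi)(z)+(\nabla_v\cdot\psi)(-z)\big].$$

Clearly $\Lambda\le dL$, and the divergence theorem on velocity balls gives $\Lambda\ge0$. Our main result is the following.

**Theorem 1.** *Let $\psi$ be $L$-cooperative and assume that $cK>\Lambda$. There are $\lambda,C>0$, depending only on $d,L,c,K$ and a positive lower bound for $cK-\Lambda$, with the following property. For every $\mu^0\in P_c^{ac}(\mathbb R^{2d})$ and $v^*\in\mathbb R^d$, there are a constant $C_0$ and a $(c,K)$-admissible velocity control, piecewise constant in time, such that*

$$\operatorname{supp}\mu(t)\subset\mathbb R^d\times\bar B(v^*,C_0e^{-\lambda t})\qquad\text{for all }t\ge0.$$

*Suppose in addition that $\mu^0$ has density at most $M$ and support in $\bar B(0,R)\times\bar B(v^*,V_0)$, with $M,R,V_0\ge1$. Then, for every $\epsilon\in(0,1)$, the solution is $\epsilon$-aligned around $v^*$ from time $C\big(V_0+\log(MR/\epsilon)\big)$.*

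Thus any $K>dL/c$ serves for all $L$-cooperative kernels, all such crowds and all precisions. The next result shows that some lower bound on $K$ is needed, and that the threshold $\Lambda/c$ of Theorem 1 is asymptotically sharp.

**Theorem 2.** *Let $d=1$ and $L>0$.*

*(i) Let $\psi(x,v)=Lv_+$, for which $\Lambda=L/2$, and assume that $cK<(1-c)^2\Lambda$. For every $\mu^0\in P_c^{ac}(\mathbb R^2)$ there is $\underline v\in\mathbb R$ such that $\mu(t)(\{v\ge\underline v\})\ge c$ for all $t\ge1$ and all $(c,K)$-admissible velocity controls.*

*(ii) There are $K_0>0$, an odd $L$-cooperative kernel, a datum $\mu^0\in P_c^{ac}(\mathbb R^2)$ and a bounded interval $I$ such that $\operatorname{supp}\mu(t)\subset\mathbb R\times I$ for all $t\ge0$, all $c<1$ and all $(c,K_0)$-admissible controls.*

*In both cases, alignment around a sufficiently negative $v^*$ is impossible within the stated class of controls.*

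One might hope to remove the factor $1/c$ by using positions. This cannot be done while keeping the linear alignment time.

**Theorem 3.** *Let $d=1$ and $L>0$. There is $\kappa>0$ such that the following holds for all sufficiently large $V$. There are an $L$-cooperative kernel and a datum $\mu^0$, uniform on three unit squares in $[-V^2,V^2]\times[-2V,2V]$, such that every $(c,K)$-admissible control with $c<1/6$ and $cK\le\kappa$ leaves the diameter of the velocity support at least $V$ up to time $\exp(V^{1/8})$.*

By Theorem 1, the same crowds reach any fixed precision in time $O(V)$ when $cK>L$. In dimension one and for small $c$, the Lipschitz constant needed to guarantee alignment in linear time therefore has exact order $1/c$. We do not determine whether this order is also needed when the control may use positions and unlimited time, nor the best dependence on $d$.

Section 2 collects the entropy and invariance estimates. Section 3 proves Theorem 1 by alternating two fundamental steps. Theorems 2 and 3 are proved in Sections 4 and 5.

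## 2. Kinetic cooperative systems

### 2.1 Flow and entropy

We use the classical well-posedness theory for (1); see Dobrushin (1979) and Piccoli et al. (2015, Section 2). If $u$ is bounded and uniformly Lipschitz in $(x,v)$, there is a unique solution. It equals $\mathcal T_t\#\mu^0$, where $\mathcal T_t$ is the bi-Lipschitz flow of

$$\dot x=v,\qquad\dot v=\Psi[\mu(t)](x,v)+u(t,x,v).$$

In particular, $\mu(t)\in P_c^{ac}(\mathbb R^{2d})$. An *agent* is a trajectory issued from $\operatorname{supp}\mu^0$, and sets of agents are measured with $\mu^0$.

Let $f^0$ be the density of $\mu^0$, let $J_t=\det D\mathcal T_t$, and set

$$S(t)=\int\log J_t\,d\mu^0.$$

This is the entropy gained by the crowd up to time $t$. It is finite even when $\mu^0$ has infinite entropy.

**Proposition 4.** *Let $u$ be bounded and $K$-Lipschitz in $(x,v)$. For almost every $t$,*

$$\dot S(t)\ge\int\nabla_v\cdot u\,d\mu(t)-\Lambda.\tag{2}$$

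*For all $t\ge0$ and $M>0$,*

$$S(t)\le\log\big(1+M|\operatorname{supp}\mu(t)|\big)+d(L+K)\,t\,\mu^0(\{f^0>M\}).\tag{3}$$

*Proof.* By Liouville's formula, $\log J_t$ is the time integral of $\nabla_v\cdot(\Psi+u)$ along almost every trajectory. Hence $|\log J_t|\le d(L+K)t$, and

$$\dot S=\int\nabla_v\cdot u\,d\mu-\iint(\nabla_v\cdot\psi)(z'-z)\,d\mu(z)\,d\mu(z').$$

Symmetrizing the double integral gives (2).

Let $E=\{f^0\le M\}\cap\operatorname{supp}\mu^0$. Jensen's inequality and a change of variables give

$$\int_E\log J_t\,d\mu^0\le\log\Big(1+\int_EJ_t\,d\mu^0\Big)\le\log\big(1+M|\mathcal T_t(E)|\big).$$

The pointwise bound on $\log J_t$ outside $E$ yields (3). □

**Remark 1.** The same bound gives $|\operatorname{supp}\mu(t)|\ge e^{-d(L+K)t}|\operatorname{supp}\mu^0|$. Positions grow at most quadratically, by Proposition 5 below. Hence no admissible control aligns a crowd faster than exponentially.

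### 2.2 Invariance properties

**Proposition 5.** *(i) For every unit vector $e$, the maximum of $v\cdot e$ over the crowd grows at rate at most $\|u\|_\infty$.*

*(ii) Suppose that all agents initially satisfy $|v|\le V$, and that $u\cdot v\le0$ wherever $|v|\ge V$. Then $|v|\le V$ for all agents at all times. Moreover, $\Psi\cdot v\le L(V-|v|)|v|$ along every agent.*

*Proof.* Since $\psi(x,0)=0$, we may take $0\le\xi\le L$. Thus

$$\psi(y-x,w-v)\cdot e\le L\big((w-v)\cdot e\big)_+.\tag{4}$$

Let $E(t)\ge0$ be the largest excess of an agent over the claimed bound. Apply (4), with $e=v/|v|$ in case (ii). It gives $E(t)\le L\int_0^tE$, so $E=0$. The last assertion also follows from (4). □

The interaction is unchanged by translations and Galilean changes of frame. We also use the rescaling

$$(\tilde x,\tilde v)(t)=\big(A\theta^{-1}x(\theta t),\,Av(\theta t)\big),\qquad A>0,\quad0<\theta\le1.\tag{5}$$

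It turns an $L_0$-cooperative kernel $\psi$ into the $\theta L_0$-cooperative kernel $A\theta\,\psi(\theta x/A,v/A)$. A $(c,K)$-admissible control of the rescaled system corresponds to a control of the original system with sparsity $c$, amplitude at most $1/(A\theta)$ and Lipschitz constant at most $K/\theta^2$.

## 3. Proof of Theorem 1

We may assume that $v^*=0$. When the velocities contain a small cluster of mass greater than $c$, we *spread* it, which increases $S$ at a definite rate. Otherwise we *brake* the crowd one group at a time, adapting the time-sharing of Piccoli et al. (2015) and Bonnet and Rossi (2017). Since $S$ cannot grow linearly, braking must occupy a positive fraction of the time. This volume count is similar in spirit to the data-rate theorems of feedback control (Nair and Evans, 2004).

### 3.1 Fundamental steps

Choose $\sigma>0$ with $cK\ge\Lambda+2\sigma$, and set

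$$\ell=\lceil6K/\sigma\rceil,\qquad n=\lceil2\cdot5^d/c\rceil+1.$$

Then $K(c-6/\ell)-\Lambda\ge\sigma$, and in particular $c>6/\ell$.

Suppose that at time $t_k$ all agents satisfy $|v|\le V_k$, where $0<V_k\le V_0$. Let $\nu$ be the velocity marginal of $\mu(t_k)$, and put

$$\rho=8^{-\ell}\min\{V_k,1,1/K\},\qquad h=\frac{\rho}{3\sqrt d}.$$

Let $\delta_k$ be the largest number in $(0,h/2]$ such that every slab of width $\delta_k$ has $\nu$-mass at most $1/\ell$. It exists because $\nu$ is absolutely continuous and compactly supported. The step has duration

$$T_k=\frac{\delta_k}{1+2LV_0}\le1.$$

Both controls below are bounded by $1$ and satisfy the hypothesis of Proposition 5(ii) with $V=V_k$. Consequently, no velocity moves by more than $\delta_k$ during the step.

**Spreading step.** Assume that $\nu(B(v_0,\rho))>c$ for some $v_0$. The $\ell$ shells

$$\{r\le|v-v_0|<8r\},\qquad r=\rho,\,8\rho,\dots,8^{\ell-1}\rho,$$

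are disjoint, so one of them has mass at most $1/\ell$. Fix the corresponding $r$ and a unit vector $e$ with $v_0=|v_0|e$. Choose $s\in(-r,r)$ such that

$$\nu\big(B(v_0,r)\cap\{(v-v_0)\cdot e<s\}\big)=c-2/\ell.$$

During the step we apply

$$u(v)=-K\min\Big\{\big(s-(v-v_0)\cdot e\big)_+,\ \big(5r-|v-v_0|\big)_+\Big\}\,e.$$

This control has the following properties.

(a) *It is $K$-Lipschitz and bounded by $1$.* Indeed, $5Kr\le1$.

(b) *It preserves the velocity bound.* Suppose that $u(v)\ne0$ and $|v|\ge V_k$. Then $|v-v_0|<5r<|v|$, so $v\cdot v_0>0$ and $u\cdot v\le0$.

(c) *It is sparse.* An agent controlled during the step started either in the chosen shell, or in $B(v_0,r)\cap\{(v-v_0)\cdot e<s+\delta_k\}$. These sets have total mass at most $1/\ell+(c-2/\ell)+1/\ell=c$.

(d) *It produces entropy.* The agents starting in $B(v_0,r)\cap\{(v-v_0)\cdot e<s-\delta_k\}$ have mass at least $c-3/\ell$. They remain in $B(v_0,2r)\cap\{(v-v_0)\cdot e<s\}$. There the minimum is attained by its first term, so $\nabla_v\cdot u=K$.

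The other controlled agents have mass at most $3/\ell$. For them $\nabla_v\cdot u\ge-K$, since $u$ has a fixed direction. Finally, $\nabla_v\cdot u=0$ almost everywhere on $\{u=0\}$. By (2),

$$\dot S\ge K(c-6/\ell)-\Lambda\ge\sigma.\tag{6}$$

After a spreading step we set $V_{k+1}=V_k$.

**Braking step.** Assume instead that every open ball of radius $\rho$ has $\nu$-mass at most $c$. Cover $\bar B(0,V_k)$ by finitely many cubes of a grid of side $h$. Define the *weight* of a cube as the $\nu$-mass of the concentric cube of side $5h$. Each weight is at most $c$, and the weights sum to at most $5^d$.

Starting from single cubes, merge two groups whenever their combined weight is at most $c$. At the end, at most one group has weight at most $c/2$, so there are at most $n$ groups. Let $\Omega_i$ be the union of the cubes in group $i$, and set

$$\zeta_i(v)=\min\Big\{1,\Big(2-\frac{2\operatorname{dist}(v,\Omega_i)}h\Big)_+\Big\},\qquad u_i(v)=-\frac{Kh}3\,\zeta_i(v)\,\frac{v}{\max\{|v|,V_k\}}.$$

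Divide the step into $n$ equal intervals and apply $u_i$ on the $i$-th one. Use the zero control on any remaining intervals.

Each $u_i$ points inward and is bounded by $Kh/3\le1$. Its Lipschitz constant is at most $(Kh/3)(2/h+1/V_k)\le K$. An agent on which it acts started within $3h/2$ of $\Omega_i$, hence in one of the enlarged cubes. The sparsity constraint follows. By (2),

$$\dot S\ge-\Lambda-dK.\tag{7}$$

Consider an agent starting in $\Omega_i$, and let $y=V_k-|v|\ge0$. It has $\zeta_i=1$ throughout the step. Proposition 5(ii) gives $\dot y\ge-Ly$ at almost all times. On the $i$-th interval it gives

$$\dot y\ge-Ly+\frac{Kh}3\Big(1-\frac y{V_k}\Big)\ge-(L+K)y+\frac{Kh}3.$$

Hence $y\ge e^{-(L+K)}KhT_k/(3n)$ at the end of the step. We may therefore set

$$V_{k+1}=V_k-\gamma T_k\min\{V_k,1,1/K\},\qquad\gamma=\frac{Ke^{-(L+K)}}{9n\sqrt d\;8^{\ell}}\le\frac12.\tag{8}$$

### 3.2 Iteration

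We apply the following algorithm.

> **Initialization.** Set $t_0=0$, and let $V_0$ bound the initial speeds.
>
> **Step $k$.** Compute $\rho$, $\delta_k$ and $T_k$. If some velocity ball of radius $\rho$ has mass greater than $c$, spread. Otherwise, brake. Set $t_{k+1}=t_k+T_k$.

We first check that $t_k\to\infty$. Suppose that the $t_k$ are bounded. By (8), $V_k\ge V_0e^{-t_k}$, so the values of $h$ are bounded below. The supports are uniformly bounded and $J_{t_k}$ is bounded below. Therefore the agents whose velocities at time $t_k$ lie in a slab of width $\delta$ come from a set of Lebesgue measure $O(\delta)$, uniformly in $k$ and in the slab. Absolute continuity of $\mu^0$ then bounds $\delta_k$ and $T_k$ from below, a contradiction.

Let $B_k$ be the total braking time before $t_k$. By (6), (7) and $\sigma+\Lambda\le K$,

$$S(t_k)\ge\sigma(t_k-B_k)-(\Lambda+dK)B_k\ge\sigma t_k-(d+1)KB_k.$$

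The function $G(V)=(1+K)V+\log V$ is concave, and $G'(V)\ge1/\min\{V,1,1/K\}$. By (8), a braking step lowers $G(V_k)$ by at least $\gamma T_k$. Hence

$$\log V_k\le G(V_0)-\gamma B_k\le G(V_0)-\frac{\gamma}{(d+1)K}\big(\sigma t_k-S(t_k)\big).\tag{9}$$

Velocities stay bounded, so $|\operatorname{supp}\mu(t)|=O((1+t)^d)$. Taking $M$ arbitrarily large in (3) gives $\limsup_{t\to\infty}S(t)/t\le0$. Since $T_k\le1$, estimate (9) proves exponential alignment with

$$\lambda=\frac{\gamma\sigma}{2(d+1)K}.$$

Under the additional assumptions of the theorem, (3) gives

$$S(t)\le C_d+\log M+d\log R+2d\log V_0+d\log(1+t).$$

Inserting this in (9) yields the stated time bound. □

## 4. Proof of Theorem 2

### 4.1 Velocity controls

We show that the crowd always contains an exponentially small cluster of mass greater than $c$. We then show that the velocities of successive clusters decrease by only a summable amount.

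Choose $b\in(c,1)$ such that $\gamma:=L(1-b)^2/2-cK>0$. Velocities obey the scalar equation

$$\dot v=L\int(w-v)_+\,d\mu(t)(y,w)+u(t,v).$$

Its right-hand side is $(L+K)$-Lipschitz in $v$, so its flow preserves order. For $m\in(0,1)$, let $q(t,m)$ be a trajectory with mass $m$ above it. For $m<1-b$, set

$$g(t,m)=q(t,m)-q(t,m+b)>0.$$

The interval between these two quantiles has mass $b>c$. The control vanishes somewhere in it, so $|u|\le Kg$ throughout it. The interaction force has slope at most $-Lm$ on this interval. Therefore

$$\partial_t\log g\le-Lm+K\,\mathbf 1_{\{u(t,q(t,m))>0\}}+K\,\mathbf 1_{\{u(t,q(t,m+b))<0\}}.$$

The integrals of the two indicators over $m$ sum to at most $c$. It follows that

$$\int_0^{1-b}\log\frac{g(t,m)}{g(0,m)}\,dm\le-\gamma t.$$

Let $D$ be the initial velocity diameter. For every integer $k\ge1$ there is thus $m_k$ with $g(k^2,m_k)\le De^{-\gamma k^2}$. Put $p_k(t)=q(t,m_k+b)$. Since $|\partial_t\log g|\le L+K$,

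$$|u(t,p_k(t))|\le\epsilon_k:=KD\,e^{-\gamma k^2+(L+K)(2k+1)}\qquad\text{on }[(k-1)^2,(k+1)^2].$$

The interaction force is nonnegative. Hence, on $I_k=[k^2,(k+1)^2]$, the trajectory $p_k$ and a mass at least $b$ of agents stay above

$$h_k:=p_k(k^2)-(2k+1)\epsilon_k.$$

Consequently $\dot p_{k+1}\ge Lb(h_k-p_{k+1})_+-\epsilon_{k+1}$ on $I_k$. By Proposition 5(i), the velocity diameter at time $k^2$ is at most $D+2k^2$. Integration gives

$$h_{k+1}\ge h_k-(D+2k^2)e^{-Lb(2k+1)}-(4k+4)\epsilon_{k+1}.$$

These losses are summable and independent of the control. The number $h_1$ is also bounded below independently of the control. This proves (i). □

### 4.2 General controls

By (5), it suffices to treat one value of $L$. We will not use the boundedness constraint. Let $\psi(x,v)$ be the median of the three numbers $0$, $2v$ and $2x+3v$. This kernel is odd, Lipschitz and cooperative.

In the coordinates $p=2x+v$ and $r=x+v$, we have $2x+3v=4r-p$ and $2v=4r-2p$. Thus the Lipschitz function $E=\psi-(2x+3v)$ vanishes on the cone $\{|r|\le|p|/4\}$.

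Let $\mu^0$ consist of $n$ teams of mass $1/n$, uniform on small discs centred at $(i,-i)$ for $1\le i\le n$. The discs are small enough that all differences between agents of distinct teams lie in the interior of the cone.

As long as these differences remain in the cone, the difference $z-z'$ between any two agents satisfies

$$\dot p=-p+e,\qquad\dot r=-2r+e,$$

where

$$e=\int\big[E(z''-z)-E(z''-z')\big]\,d\mu(z'')+u(z)-u(z').$$

Only teammates of $z$ or $z'$ contribute to the integral. Hence $|e|\le(2\operatorname{Lip}(E)/n+K_0)|z-z'|$. For $n$ large and $K_0$ small, this is at most $(|p|+|r|)/10$.

On the boundary of the cone,

$$\frac d{dt}\Big(\frac{|p|}4-|r|\Big)\ge\frac{|p|}4-\frac54|e|\ge\frac3{32}|p|.$$

Distinct trajectories never meet, so the cone condition persists. It follows that $|p|+|r|$ decays at rate at least $4/5$ for every pair of agents.

The support therefore has diameter $O(e^{-4t/5})$. Since $c<1$, the control vanishes at some point of the support. Together with $\psi(0)=0$, this shows that all accelerations are $O(e^{-4t/5})$, uniformly in the control. This proves (ii). □

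## 5. Proof of Theorem 3

The crowd consists of three teams running a relay. Two teams hold the extreme velocities, and they are so concentrated that the control can hardly move them. Meanwhile, they compress the third team by an oscillating force, following the principle of dynamic stabilization used in ion traps (Paul, 1990). The compressed team then takes over one of the extremes.

We work in units in which $|u|\le\eta:=\tau^{-7}$, where $\tau$ is a large parameter. All constants in $O(\cdot)$ are absolute.

### 5.1 Construction of the kernel

Fix a smooth nondecreasing function $m$ such that

$$m=-1\ \text{ on }(-\infty,1],\qquad m=0\ \text{ on }[2,\tau/2],\qquad m(t)=1-e^{\tau/2-t}\ \text{ for }t\ge\tau/2+1.$$

The shapes of its two transitions do not depend on $\tau$. Put

$$a(t)=t-\int_2^tm,\qquad b(t)=t+\int_2^tm.$$

Teams are indexed modulo $3$. The *reference motion* starts from the positions $0$, $20\tau$, $60\tau$ and proceeds in stages of length $\tau$. Let $\varsigma_k=(-1)^k$. At local time $t$ of stage $k$, the velocities are as follows.

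| Role | Team | Velocity |
|---|---|---|
| runner | $k$ | $\varsigma_km(t)$ |
| leader | $k+1$ | $\varsigma_k$ |
| anchor | $k+2$ | $-\varsigma_k$ |

Velocities match between stages up to $e^{-\tau/2}$. They change sign after three stages, so the motion has period $6\tau$. Relative to the runner, the leader and the anchor have positions $\varsigma_k(\alpha_k+a(t))$ and $-\varsigma_k(\beta_k+b(t))$. The constants $\alpha_k,\beta_k$ depend only on $k$ modulo $6$.

Choose smooth nonnegative cut-offs $\varphi$ and $\chi$, with bounds independent of $\tau$. The function $\varphi$ is supported in $[2,\tau/2]$ and equals $1$ on $[3,\tau/2-1]$. The function $\chi$ is supported in $[1/2,3/2]$ and equals $1$ near $1$.

Define a function $\xi_0\ge0$ by $\xi_0(a(t))=\dot m(t)/(1-m(t))$ for $t\le\tau/2+1$. Continue it by $1$ up to $\tau$, linearly to $0$ at $\tau+1$, and by $0$ afterwards. Set

$$g(s)=\sin s-\cos s-\tfrac12\sin2s,$$

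$$Q(s,w)=\varphi(s)\chi(w)\big(2+g(s)+\tfrac32w\big),\qquad P(s,w)=Q(s,w)+\xi_0(s)\min\{w_+,3\}.$$

Both $P$ and $Q$ are nonnegative and vanish for $w\le0$. On $[2,\tau/2]$ we have $a=b=t$ and $m=0$, and elsewhere $\varphi(a)=\varphi(b)=0$. Hence

$$\dot m=P(a,1-m)-Q(b,1+m).\tag{10}$$

The kernel is

$$\psi(x,v)=(v-2)_+-(-v-2)_++3\sum_{j=0}^5\varsigma_j\Big[P(\varsigma_jx-\alpha_j,\varsigma_jv)-Q(-\varsigma_jx-\beta_j,-\varsigma_jv)\Big].$$

It is $L_0$-cooperative for an absolute constant $L_0$. We call its first two terms the *wall*, and denote the terms in the sum by $P_j$ and $Q_j$. Initially, each team has mass $1/3$ and is uniform on a rectangle with sides at most $\eta$, centred at its reference state.

**Definition 3.** The crowd is *in formation* on $[0,T]$ if this interval is divided into stages by times $0=s_0<s_1<\cdots$ with the following properties. In each stage a local time runs at unit speed from a value in $[-1/2,1/2]$ to $\tau$, the last stage being possibly incomplete. In a Galilean frame depending on the stage, every agent stays within $\tau^{-1/2}$ of the reference state of its team.

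### 5.2 Estimates in formation

In this subsection the crowd is assumed to be in formation at all times considered. For the leader and the anchor, *outward* means in the direction of the team's reference velocity.

**Lemma 6.** *Apart from the wall and the control, the forces in stage $k$ are the following.*

- *The runner feels only $P_k$, from the leader, and $Q_k$, from the anchor. After local time $\tau/2+2$, these have $P=w_+$ and $Q=0$.*
- *The leader feels no force.*
- *The anchor feels only $P_{k-1}$, from the runner. This force is outward and has $P=w_+$.*

*Proof.* Reference distances stay within $6\tau$ of their initial values $\pm20\tau$, $\pm40\tau$, $\pm60\tau$. Thus $P_j$ can act only from team $j+1$ on team $j$, and $Q_j$ only from team $j+2$ on team $j$.

Consider the reference arguments $(s,w)$ of $P_j$. In stages $j-2$, $j-1$ and $j+3$, we have $s\le a(0)$, whereas $P$ vanishes for $s\le a(1)=a(0)+2$. In stage $j+2$, we have $w=-2$. In stage $j+1$, we have $w=-(1+m(t))$. The actual second argument can then be positive only if $1+m(t)=O(\tau^{-1/2})$. In that case the first argument is $a(\tau)+O(\tau^{-1/2})$, where $P=w_+$.

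For $Q_j$, we have $s\ge\tau$ in stages $j+1$ and $j+2$, and $w\le0$ in the following three stages. The assertion about the end of stage $k$ follows from the definitions of $\varphi$ and $\xi_0$. □

Define the *core* $\mathcal C_k$ as the set of agents of team $k$ that are controlled for a total time at most $24c\tau$ during $[s_k,s_k+4\tau]$. By sparsity and Markov's inequality, it has mass at least $1/3-1/6=1/6$.

**Lemma 7.** *There is an absolute $\kappa_0>0$ such that the following holds for $c<1/6$, $cK\le\kappa_0$ and $\tau$ large.*

*(i) Every team has diameter $O(\tau^{-5})$. The velocity diameter of the crowd is at most $2+O(\tau^{-5})$, and the wall force is $O(\tau^{-5})$.*

*(ii) From local time $\tau/2$ of stage $k$ to the end of stage $k+2$, every agent of $\mathcal C_k$ satisfies $\int|u|\,dt\le e^{-\tau/6}$.*

*Proof.* Let $\delta=(\delta x,\delta v)$ be the difference between two teammates, and let $\delta u$ be the difference between their controls. There are three regimes.

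⋄ *The trap.* The team is the runner and the local time lies in $[4,\tau/2-2]$. The wall does not act on the team and both cut-offs equal $1$, so

$$\frac d{dt}\delta v=-2g'(t)\,\delta x-3\,\delta v+O(\tau^{-1/2}|\delta x|)+\delta u.$$

Put $y=\delta v+(2-2\cos t)\delta x$. Without the last two terms, the system becomes

$$\dot y=-(1+2\cos t)y,\qquad\frac d{dt}\delta x=y-(2-2\cos t)\delta x.$$

For this system the norm $\|\delta\|_t=e^{2\sin t}|y|+e^{-6-2\sin t}|\delta x|$ decays at rate at least $1-e^{-2}$. It is uniformly equivalent to $|\delta|$. Hence, for large $\tau$,

$$\frac d{dt}\|\delta\|_t\le-\tfrac12\|\delta\|_t+O(|\delta u|).\tag{11}$$

⋄ *The transitions.* The team is the runner, and the local time is at most $4$ or lies in $[\tau/2-2,\tau/2+2]$. These intervals have bounded length, and $\frac d{dt}|\delta|=O(|\delta|+|\delta u|)$.

⋄ *The remaining times.* These form intervals of length at most $3\tau$. By Lemma 6, the interaction force on the team is independent of $x$ and nonincreasing in $v$. Thus $\frac d{dt}|\delta v|\le|\delta u|$.

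For (i), use $|\delta u|\le2\eta$. If $|\delta|=r$ on entering a trap, then $|\delta|=O(\tau e^{-\tau/4}r+\eta\tau^2)$ on entering the next one. In between, $|\delta|=O(r+\eta\tau^2)$. Before the first trap, $|\delta|=O(\eta\tau^2)$. This proves the bound on team diameters, uniformly in the number of stages.

Let $D(t)$ be the velocity diameter of the crowd. Through the wall, a fastest agent is pulled down by the whole team containing a slowest agent. All other interaction forces on these two agents also reduce $D$. Therefore, almost everywhere,

$$\dot D\le2\eta-\tfrac13\big(D-2-O(\tau^{-5})\big)_+.$$

This gives the remaining assertions of (i).

For (ii), take both agents in $\mathcal C_k$. Then $|\delta u|\le K|\delta|$, and $\delta u=0$ outside a set of times of measure $48c\tau$. Use (11) in the trap, and the norm $|\delta x|/100+|\delta v|$ in the third regime. Throughout the stated period,

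$$|\delta|\le\exp\Big(O(1)-\frac\tau4+\frac{3\tau}{100}+O(cK\tau)\Big)\le e^{-\tau/5},$$

provided that $\kappa_0$ is small enough. Since $c<1/6$, at each time some agent of the core is uncontrolled. Hence $|u|\le Ke^{-\tau/5}$ on the core. The total impulse on a core agent is at most $24cK\tau e^{-\tau/5}\le e^{-\tau/6}$. □

**Lemma 8.** *Under the same assumptions, let $k\le e^{\tau/7}$. At time $s_{k+1}$, every velocity in team $k$ differs from every velocity in team $k-1$ by at least $2-\tau^{-3}$.*

*Proof.* In the original frame, define

$$w_j=\inf_{\mathcal C_j}\varsigma_jv(s_{j+1}),\qquad w_{-1}=w_{-2}=1,\qquad\Delta_j=w_j+w_{j-1}.$$

Suppose that a mass at least $1/6$ of the leader satisfies $\varsigma_jv\ge h$ throughout stage $j$. After local time $\tau/2+2$, each agent of the runner then satisfies

$$\varsigma_j\dot v\ge\tfrac12(h-\varsigma_jv)_+-|u|-|F_{\rm wall}|,$$

where $F_{\rm wall}$ is the wall force. Integrating from that local time gives

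$$\varsigma_jv(s_{j+1})\ge h-O(e^{-\tau/4})-\int\big(|u|+|F_{\rm wall}|\big)\,dt.\tag{12}$$

First let $h$ be the minimum of $\varsigma_jv$ over the whole leader and the whole stage. Since its last run, or since time zero, this team has been pushed inward only by the wall and the control. Lemma 7(i) therefore gives $h\ge w_{j-2}-O(\tau^{-4})$. During stage $j$, all its values of $\varsigma_jv$ are $h+O(\tau^{-4})$. By (12) and the bound on the runner's diameter,

$$w_j\ge w_{j-2}-O(\tau^{-4}),\qquad\max_{\operatorname{supp}\mu(s_{j+1})}\varsigma_jv\le w_j+O(\tau^{-4}).\tag{13}$$

In particular, $\Delta_j\ge2-O(\tau^{-4})$ for $j\le2$. For $j\ge3$ there are two cases.

⋄ *The wall acts during stage $j-1$ or $j$.* The velocity diameter then exceeds $2$ at some time in these stages. Apply the second estimate of (13) with indices $j-2$ and $j-3$, together with Proposition 5(i). This gives $\Delta_{j-2}\ge2-O(\tau^{-4})$. The first estimate of (13) then gives $\Delta_j\ge2-O(\tau^{-4})$.

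⋄ *The wall does not act during these stages.* By Lemmas 6 and 7(ii), the core $\mathcal C_{j-2}$ keeps $\varsigma_jv\ge w_{j-2}-e^{-\tau/6}$. Applying (12) to $\mathcal C_j$ gives $w_j\ge w_{j-2}-3e^{-\tau/6}$. Equivalently, $\Delta_j\ge\Delta_{j-1}-3e^{-\tau/6}$.

Only the exponentially small losses accumulate, so

$$\Delta_k\ge2-O(\tau^{-4})-3ke^{-\tau/6}=2-O(\tau^{-4}).$$

At time $s_{k+1}$, the gap between the two teams is at least $\Delta_k-O(\tau^{-4})$. □

### 5.3 Iteration

We prove the following claim by induction, for $k\le e^{\tau/7}+1$.

> The crowd is in formation up to $s_k$. At that time it is within $\tau^{-1}$ of the initial reference state of stage $k$, in some Galilean frame. The velocity gap between the leader and the anchor of stage $k$ is at least $2-\tau^{-3}$.

The claim holds for $k=0$. Assume it for some $k\le e^{\tau/7}$, and take $\varsigma_k=1$, the other case being symmetric.

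Change the frame and the origin of local time by $O(\tau^{-1})$. We can arrange that one agent of the anchor has exactly its reference position and velocity, and that one agent of the leader has exactly its reference position. By the gap assumption and Lemma 7(i), both teams are then within $O(\tau^{-3})$ of their reference states. All agents satisfy $|v|\le1+O(\tau^{-3})$.

Consider the stage for as long as the crowd stays in formation. The bound on $|v|$ persists by Proposition 5(i). By Lemmas 6 and 7, the velocities of the leader and the anchor move inward by at most $O(\tau^{-4})$. These velocities thus remain $\pm1+O(\tau^{-3})$, and the position errors of the two teams remain $O(\tau^{-2})$.

Each agent of the runner therefore feels the force generated by the reference leader and anchor, up to $O(\tau^{-2})$. By (10), the reference runner moves under that same force. The deviation from the reference consequently obeys the transition estimate and (11), with $\delta u=O(\tau^{-2})$. It stays $O(\tau^{-1})$ up to local time $\tau/2+2$, and at that time it is $O(\tau^{-2})$.

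Afterwards, $\dot v=1-v+O(\tau^{-3})$, while $\dot m=1-m$. The velocity error is then $O(\tau^{-2}e^{\tau/2-t}+\tau^{-3})$, so the position error remains $O(\tau^{-2})$.

All errors are strictly smaller than $\tau^{-1/2}$. By continuity, the crowd stays in formation until the stage ends. The final errors are $O(\tau^{-2})\le\tau^{-1}$, and Lemma 8 supplies the velocity gap for stage $k+1$. This completes the induction.

The velocity diameter thus remains at least $1$ up to time $e^{\tau/7}$. Finally, apply (5) with

$$\theta=\min\{1,L/L_0\},\qquad A=V,\qquad\tau=(\theta V)^{1/7},$$

and set $\kappa=\theta^2\kappa_0$. Take initial rectangles with sides $\theta/V$ and $1/V$, both at most $\eta$. They become unit squares, contained in $[-V^2,V^2]\times[-2V,2V]$ for large $V$. Since $e^{\tau/7}\ge\exp(V^{1/8})$ for large $V$, Theorem 3 follows. □
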